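\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}

\title{\LARGE \bf Global Tracking of Every Bounded Maneuver\\ of a Helicopter Model with a Stiff Rotor Hub}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study position and attitude tracking for the rotor-fuselage model of an aerobatic helicopter, keeping the rotor dynamics and the side forces of both rotors. The model is linear in the flap angles and has no drag. Its parameters and state are assumed known, and its effective hub stiffness is positive. We show that if the hub is stiff at zero thrust, then every trajectory of the model with bounded angular velocity and inputs, and with effective stiffness bounded away from zero, can be tracked at an exponential rate from every initial state. Zero thrust and inverted flight are included. The controller uses a short preview of the reference. After the attitude transient, its inputs stay within any prescribed margin of the reference inputs, however large the position error. The error bound scales as the square root of a small initial error, which is optimal in general. We also determine the flight envelope under limits on thrust, flap angles and tail force. A smooth position and attitude command with bounded derivatives can be followed to any accuracy $\epsilon$ if its wrench stays strictly inside the convex hull of the available wrenches, and only if it stays in that hull. Blade pitch inputs of order $1/\epsilon$ suffice and are in general necessary. The hull is six dimensional exactly when the hub is stiff.
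\end{abstract}

\section{Introduction}

An aerobatic helicopter reverses its thrust in the course of flips, rolls and tic-tocs, and it has to hold a flight path while doing so \cite{abbeel}. A controller for such flight must therefore regulate position together with attitude, and it must remain valid when the thrust passes through zero.

For the attitude alone, Raj, Banavar, Abhishek and Kothari \cite{raj1} gave a geometric controller that accounts for the first order flap dynamics \cite{mettler}, and they later obtained almost global stability \cite{raj2}. Both works hold the thrust constant. Three difficulties appear when position is added: 1) there are four inputs for six degrees of freedom; 2) the control moments are accompanied by side forces, the \emph{small body forces}, which make the system non-minimum phase \cite{koo}; and 3) at zero thrust, tilting the main rotor produces no force.

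The usual response is to design for a model without side forces. Koo and Sastry \cite{koo} obtain bounded tracking error in this way, and the backstepping designs of \cite{frazzoli}, \cite{mahony} start from the same approximation. Marconi and Naldi \cite{marconi} give a robust design with a static flap relation, and Schitz et al.\ \cite{schitz} give guaranteed error bounds. For vehicles without side forces, global tracking is known for references that avoid free fall \cite{naldi}, and practical tracking is known through free fall \cite{willebeek}. With side forces, the planar problem is solved through the center of oscillation \cite{martin}, \cite{olfati}. In three dimensions, Orelli et al.\ \cite{orelli} recently proved local exponential stability of hover for a constant force-moment coupling. Their Table~I also records an almost global result for quadrotors with tilted propellers. Neither result covers a helicopter, whose coupling depends on the thrust and acts through the rotor dynamics.

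In this article we treat the three difficulties together. The starting point is the expression $(k_\beta+hT)a$ used in \cite{raj1} for the moment due to a flap angle $a$, where $T$ is the thrust and $k_\beta$ the hub stiffness. The accompanying side force is $-Ta$. If $k_\beta>0$, these two functions of $(T,a)$ are linearly independent. By oscillating thrust and flap in phase, the helicopter can therefore produce a mean side force with no mean moment. We use this to prove two results for the model of Section~II. First, every bounded maneuver can be tracked globally with exponentially vanishing error (Theorem~\ref{thm:main}). Nothing is assumed about the size of the side forces, the symmetry of the inertia, or the controllability of the linearization. Second, the position and attitude commands that can be followed arbitrarily closely within given rotor limits are characterized, up to boundary cases, by a convex set of wrenches (Theorem~\ref{thm:env}).

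Several of the tools are classical. Oscillatory inputs for underactuated mechanical systems are developed in \cite{martinez}, where the configuration is tracked approximately using forces of large amplitude. Here the forces remain bounded and the velocities are tracked as well. Using the second variation on the kernel of the first is standard in geometric control \cite[Ch.~20]{agrachev}. Feedback by repeated open loop corrections appears in \cite{morin}, \cite{lucibello}, and our convergence estimate is of the $\mathcal K$-exponential type of \cite{sordalen}. Theorem~\ref{thm:env} is a relaxation result in the spirit of \cite{ingalls}, proved with the loops of convex integration \cite{gromov}.

Section~II gives the model. Section~III constructs the controller, first for attitude and thrust and then for the whole helicopter. Section~IV determines the flight envelope, and Section~V evaluates it for the rotor of \cite{raj1}.

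\section{Helicopter Model}

The fuselage is a rigid body with mass $m$, positive definite inertia $J$, position $p$, velocity $v$, attitude $R\in SO(3)$ and body angular velocity $\omega$:
\begin{equation}\label{eq:fuselage}
\begin{aligned}
\dot p&=v, & m\dot v&=mge_3+RF,\\
\dot R&=R\hat\omega, & J\dot\omega+\omega\times J\omega&=M.
\end{aligned}
\end{equation}
Here $\hat\omega y=\omega\times y$ and $e_3=(0,0,1)$. The third body axis points down along the rotor shaft.

The rotor state is $z=(T,a,b,f)$, where $T$ is the main rotor thrust, $a$ and $b$ are the longitudinal and lateral flap angles, and $f$ is the tail rotor force. It is driven by the collective, cyclic and tail pitch inputs $\theta=(\theta_0,\theta_a,\theta_b,\theta_t)$ through
\begin{equation}\label{eq:rotor}
\begin{aligned}
\tau_0\dot T&=-T+K_0\theta_0, & \tau_m\dot a&=-a-\tau_m\omega_y+\theta_a,\\
\tau_t\dot f&=-f+K_t\theta_t, & \tau_m\dot b&=-b-\tau_m\omega_x+\theta_b,
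\end{aligned}
\end{equation}
with positive time constants and nonzero gains. The rotors exert the wrench $W(z)=(F(z),M(z))\in\mathbb R^6$ given by
\begin{equation}\label{eq:wrench}
F=\begin{bmatrix}-Ta\\ Tb+f\\ -T\end{bmatrix},\qquad
M=\begin{bmatrix}K(T)b+h_tf\\ K(T)a\\ Q(T)-l_tf\end{bmatrix},
\end{equation}
where
\begin{equation*}
K(T)\triangleq k_\beta+hT
\end{equation*}
is the effective hub stiffness. The constants $k_\beta\ge0$ and $h>0$ are the stiffness and height of the hub, and $l_t>0$ and $h_t$ are the arm and height of the tail rotor. The main rotor torque $Q$ is an arbitrary smooth function. We call the hub \emph{stiff} if $k_\beta>0$. For constant $T$, $h_t=0$ and $Q=0$, the rotational equations are those of \cite{raj1}.

Throughout, the rotor state belongs to
\begin{equation*}
Z=\{z\in\mathbb R^4: K(T)>0\}.
\end{equation*}
For a stiff hub this allows zero and negative thrust. With the parameters of \cite{raj1}, it excludes only thrusts below about $-742$~N.

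On $Z$, the pair $(T,M)$ is a global coordinate system, since
\begin{equation}\label{eq:invert}
f=\frac{Q(T)-M_z}{l_t},\quad a=\frac{M_y}{K(T)},\quad b=\frac{M_x-h_tf}{K(T)}.
\end{equation}
By \eqref{eq:rotor}, $(\dot T,\dot M)$ is an invertible affine function of $\theta$. In these coordinates the force is
\begin{equation*}
F=\Phi(T,M)\triangleq\begin{bmatrix}-\kappa M_y\\ \kappa M_x+(1-h_t\kappa)f\\ -T\end{bmatrix},\quad \kappa(T)\triangleq\frac{T}{K(T)},
\end{equation*}
with $f$ as in \eqref{eq:invert}. The property on which our results rest is
\begin{equation}\label{eq:key}
\begin{gathered}
\Phi(T,M+y)=\Phi(T,M)+\kappa(T)\,e_3\times y\quad\text{for }y\perp e_3,\\
\kappa'(T)=k_\beta/K(T)^2 .
\end{gathered}
\end{equation}

For a curve $R(t)$ in $SO(3)$, let $\mathcal M[R]=J\dot\omega+\omega\times J\omega$ be the moment needed to follow it. Any $C^3$ attitude history and $C^1$ thrust history with $K(T)>0$ determine $z$ by \eqref{eq:invert}, and then a continuous input by \eqref{eq:rotor}.

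If $R=R_0e^{\hat\eta}$, then $\omega=e^{-\hat\eta}\omega_0+E(\eta)\dot\eta$, where $E$ is smooth and $E(0)=I$. Hence $\mathcal M[R]$ is a smooth function of $(\omega_0,\dot\omega_0,\eta,\dot\eta,\ddot\eta)$. On bounded sets of these variables,
\begin{equation}\label{eq:ripple}
\mathcal M[R_0e^{\hat\eta}]=\mathcal M[R_0]+J\ddot\eta+O(\norm\eta+\norm{\dot\eta}).
\end{equation}

\section{Trajectory Tracking Controller}

A \emph{$\Lambda$-maneuver} is a solution $(p_d,v_d,R_d,\omega_d,z_d)$ of \eqref{eq:fuselage}--\eqref{eq:wrench} on $[0,\infty)$, with continuous input $\theta_d$, such that
\begin{equation*}
\norm{\omega_d},\ \norm{z_d},\ \norm{\theta_d}\le\Lambda,\qquad K(T_d)\ge1/\Lambda.
\end{equation*}
A \emph{bounded maneuver} is a $\Lambda$-maneuver for some $\Lambda$. Its position and velocity may be unbounded. The equations of motion bound $\dot T_d$, $\dot M_d$, $\dot\omega_d$ and $\ddot\omega_d$ in terms of $\Lambda$.

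Given such a reference, put $e_p=p-p_d$, $e_v=v-v_d$ and
\begin{equation*}
\begin{split}
d_{\rm rot}&=\norm{R-R_d}+\norm{\omega-\omega_d}+\norm{z-z_d}+\Big|\ln\frac{K(T)}{K(T_d)}\Big|,\\
d&=\norm{e_p}+\norm{e_v}+d_{\rm rot}.
\end{split}
\end{equation*}
Matrices carry the operator norm. The logarithm ensures that a bound on $d_{\rm rot}$ confines $z$ to a compact subset of $Z$. The objective is to drive $d$ to zero. All constants below may depend on the vehicle parameters.

We first make the attitude and thrust follow an arbitrary command. We then show that small changes in this command produce any small translational impulse, and finally close the position loop.

\subsection{Attitude and Thrust Tracking}

Let $R_c\in C^3$ and $T_c\in C^1$ be a command with $K(T_c)>0$, and write
\begin{equation*}
j_c=(R_c,\omega_c,\dot\omega_c,\ddot\omega_c,T_c,\dot T_c).
\end{equation*}
As in \cite{schaub}, we impose linear error dynamics in modified Rodrigues parameters. For $\sigma\in\mathbb R^3$, let $\mathcal R(\sigma)$ be the rotation about $\sigma$ through the angle $4\arctan\norm\sigma$. The controller has a state $\sigma$, initialized so that $\mathcal R(\sigma)=R_c^TR$ and $\norm\sigma\le1$, and governed by
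\begin{equation*}
\begin{split}
\dot\sigma&=H(\sigma)\big(\omega-\mathcal R(\sigma)^T\omega_c\big),\\
H(\sigma)&=\tfrac14\big[(1-\norm\sigma^2)I+2\hat\sigma+2\sigma\sigma^T\big].
\end{split}
\end{equation*}
These are the standard kinematics of the parameters, so $\mathcal R(\sigma)=R_c^TR$ at all later times. The matrix $H$ is always invertible, because $16H^TH=(1+\norm\sigma^2)^2I$.

Put $\zeta=\ln(K(T)/K(T_c))$ and $\xi=(\sigma,\dot\sigma,\ddot\sigma,\zeta)\in\mathbb R^{10}$. By \eqref{eq:fuselage}, $\ddot\sigma$ is affine in $M$ and $\dddot\sigma$ is affine in $\dot M$, both with the invertible coefficient $HJ^{-1}$. Likewise $\dot\zeta$ is affine in $\dot T$ with coefficient $h/K(T)$. Thus $(\sigma,\omega,z)\mapsto\xi$ is a diffeomorphism onto $\mathbb R^{10}$ that depends smoothly on $j_c$, and exactly one input $\theta$ gives
\begin{equation}\label{eq:inner}
\dddot\sigma+3\ddot\sigma+3\dot\sigma+\sigma=0,\qquad \dot\zeta+\zeta=0.
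\end{equation}

\begin{proposition}\label{prop:inner}(Attitude and thrust tracking)
Under the input defined by \eqref{eq:inner}, the solution exists as long as the command does, and
\begin{equation*}
(R,\omega,z,\theta)=\Gamma(\xi,j_c),\qquad \norm{\xi(t)}\le C\norm{\xi(0)}2^{-t}.
\end{equation*}
Here $C$ is an absolute constant, and $\Gamma$ is a smooth map, defined for all $\xi\in\mathbb R^{10}$ and all $j_c$ with $K(T_c)>0$, whose $z$ component lies in $Z$.
\end{proposition}
\begin{proof}
The map $\Gamma$ is composed of $R=R_c\mathcal R(\sigma)$, the inverse of the above diffeomorphism, and the feedback law. The system \eqref{eq:inner} is linear with all eigenvalues equal to $-1$, and $(1+t)^2e^{-t}$ is bounded by a multiple of $2^{-t}$.
\end{proof}

The value $\Gamma(0,j_c)$ consists of the state and input that follow the command exactly. The controller has memory and its initialization is discontinuous, so the obstruction of \cite{bhat} to global continuous feedback does not apply.

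\subsection{Force Generation Through the Hub}

We divide time into windows $[n,n+1]$. In this subsection we fix one window and shift it to $[0,1]$. A \emph{perturbation} is a pair $w=(\tilde T,\eta)$ of functions with values in $\mathbb R$ and $\mathbb R^3$ and compact support in $(0,1)$, such that $\tilde T\in C^1$ and $\eta\in C^3$. Its size is $\norm w_{1,3}=\lVert\tilde T\rVert_{C^1}+\norm\eta_{C^3}$. It defines the command
\begin{equation}\label{eq:command}
T_c=T_d+\tilde T,\qquad R_c=R_de^{\hat\eta}.
\end{equation}
Following this command changes the acceleration by
\begin{equation*}
\alpha[w]=\frac1m\Big(R_c\Phi(T_c,\mathcal M[R_c])-R_d\Phi(T_d,M_d)\Big).
\end{equation*}
An acceleration $\alpha$ changes the final position and velocity by the \emph{impulse}
\begin{equation*}
\mathcal I\alpha=\Big(\int_0^1(1-t)\alpha\,dt,\ \int_0^1\alpha\,dt\Big).
\end{equation*}
For $u=(u^1,u^2)\in\mathbb R^3\times\mathbb R^3$ we write $|u|=\max\{\norm{u^1},\norm{u^2}\}$.

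Fix a smooth function $\chi\not\equiv0$ with compact support in $(0,1)$. For each $u$ there is a unique affine function $\ell_u:[0,1]\to\mathbb R^3$, linear in $u$, with
\begin{equation}\label{eq:profile}
\mathcal I(\chi^2\ell_u)=u.
\end{equation}
Indeed, if $\ell$ is affine and $\mathcal I(\chi^2\ell)=0$, then $\int\chi^2\norm\ell^2dt=0$ and so $\ell=0$.

We produce the impulse $u$ by an oscillation of amplitude $|u|^{1/2}$, whose useful effect is quadratic. At any fixed frequency, a nonzero linear effect would dominate as $u\to0$. We therefore cancel the linear effect exactly, by mixing seven harmonics.

\begin{lemma}\label{lem:impulse}(Uniform generation of impulses)
Let $k_\beta>0$ and $\Lambda>0$. There are $\delta_0,C_0>0$ such that, for every $\Lambda$-maneuver, every window and every $|u|\le\delta_0$, there is a perturbation $w(u)$ with $K(T_c)\ge1/(2\Lambda)$ and
\begin{equation}\label{eq:impulse}
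\norm{w(u)}_{1,3}\le C_0|u|^{1/2},\qquad \big|\mathcal I\alpha[w(u)]-u\big|\le\frac{|u|}{16}.
\end{equation}
\end{lemma}
\begin{proof}
Take $w(0)=0$. Let $u\ne0$ and $r=|u|^{1/2}$. Implied constants depend only on $\Lambda$ and $\chi$, and also on $N$ where indicated.

At each time, $\alpha[w]$ is a smooth function of the jet $(\tilde T,\eta,\dot\eta,\ddot\eta)$ and of reference values that lie in a compact set. For jets smaller than a constant depending on $\Lambda$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\alpha[w]=\alpha_1[w]+\alpha_2[w]+O\big(\lVert(\tilde T,\eta,\dot\eta,\ddot\eta)\rVert^3\big),
\end{equation}
where $\alpha_1$ is linear and $\alpha_2$ is quadratic in the jet, with bounded coefficients. Let $\Phi_T$ and $\Phi_{TT}$ be the first two derivatives of $\Phi$ in $T$ at $(T_d,M_d)$. Their third components are $-1$ and $0$. On jets with $\eta=\dot\eta=0$ and $J\ddot\eta\perp e_3$, equations \eqref{eq:key} and \eqref{eq:ripple} give
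\begin{equation}\label{eq:second}
mR_d^T\alpha_2=\tfrac12\Phi_{TT}\tilde T^2+\kappa'(T_d)\,\tilde T\,e_3\times J\ddot\eta .
\end{equation}

\emph{Step 1: the force along the shaft.} Put $G=mR_d^T\ell_u$. By \eqref{eq:profile}, the body force $\chi^2G$ would produce the impulse $u$. Define
\begin{equation*}
w_0=(-\chi^2G_z,\,0),\qquad G^\perp=G+G_z\Phi_T .
\end{equation*}
Then $G^\perp\perp e_3$, $\norm{w_0}_{1,3}=O(r^2)$, and
\begin{equation}\label{eq:axial}
m\,\alpha_1[w_0]=\chi^2R_d(G-G^\perp).
\end{equation}

\emph{Step 2: the amplitude of the oscillating moment.} Since $k_\beta>0$, $\kappa'(T_d)$ has a positive lower bound. So there is a unique $y_0(t)\perp e_3$ with
\begin{equation}\label{eq:y}
\tfrac12\Phi_{TT}+\kappa'(T_d)\,e_3\times y_0=G^\perp/r^2 .
\end{equation}
The functions $G^\perp/r^2$ and $y_0$ are bounded and Lipschitz, uniformly in $u$, the window and the maneuver. Let $y$ be the Bernstein polynomial of $y_0$ of degree $N$. Then $y\perp e_3$, $\norm{y-y_0}_{C^0}=O(N^{-1/2})$ and $\norm y_{C^3}=O_N(1)$.

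\emph{Step 3: cancellation of the linear effect.} For $\nu\ge1$ and $i=1,\dots,7$, let
\begin{equation*}
w_i=\chi\cos(i\nu t)\,\Big(1,\ -\frac{J^{-1}y}{(i\nu)^2}\Big).
\end{equation*}
The seven vectors $\mathcal I\alpha_1[w_i]\in\mathbb R^6$ are linearly dependent. Choose $c_1,\dots,c_7$ with $\sum c_i^2=2$ such that $\bar w=\sum c_iw_i$ satisfies
\begin{equation}\label{eq:kernel}
\mathcal I\alpha_1[\bar w]=0.
\end{equation}
The perturbation is
\begin{equation*}
w(u)=w_0+r\bar w .
\end{equation*}

\emph{Step 4: the quadratic effect.} Put $c(t)=\sum c_i\cos(i\nu t)$, so that $c^2\le14$. The jet of $\bar w$ is
\begin{equation*}
(\chi c,\ 0,\ 0,\ \chi cJ^{-1}y)+O_N(1/\nu).
\end{equation*}
In particular it is bounded independently of $\nu$. By \eqref{eq:second} and \eqref{eq:y},
\begin{equation*}
m\,\alpha_2[\bar w]=c^2\chi^2R_dG^\perp/r^2+O(N^{-1/2})+O_N(1/\nu).
\end{equation*}
The function $c^2-1$ is a combination of $\cos\nu t,\dots,\cos14\nu t$ with bounded coefficients. An integration by parts therefore shows that replacing $c^2$ by $1$ changes the impulse of the first term by $O(1/\nu)$. Also $\alpha_2[w(u)]=r^2\alpha_2[\bar w]+O_N(r^3)$. Combining these facts with \eqref{eq:taylor}, \eqref{eq:axial} and \eqref{eq:kernel}, we obtain
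\begin{equation*}
\mathcal I\alpha[w(u)]=u+r^2\big(O(N^{-1/2})+O_N(\nu^{-1}+r)\big).
\end{equation*}
Choose $N$ large, then $\nu$ large, and then $\delta_0$ small. This gives the second inequality in \eqref{eq:impulse}. With $N$ and $\nu$ fixed, $\norm{\bar w}_{1,3}$ is bounded, which gives the first. Decreasing $\delta_0$ if necessary gives the bound on $K(T_c)$.
\end{proof}

\subsection{Trajectory Tracking for the Helicopter}

At time $n$ the controller reads
\begin{equation*}
P_n=e_p(n)+e_v(n),\qquad V_n=e_v(n).
\end{equation*}
These would be the position and velocity errors at time $n+1$ if the helicopter had the reference acceleration. Fix $\delta\in(0,\delta_0]$, and let $\sat$ be the projection of $\mathbb R^3$ onto the closed ball of radius $\delta$. The requested impulse is
\begin{equation}\label{eq:outer}
u_n=-(\sat P_n,\ \sat V_n).
\end{equation}
On $[n,n+1]$ we apply the law \eqref{eq:inner} to the command \eqref{eq:command} with $w=w(u_n)$. Perturbations vanish near the ends of their windows, so the pieces join to a command with $R_c\in C^3$ and $T_c\in C^1$. The reference is needed one window in advance. The length of a window is our unit of time and is a design parameter.

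\begin{theorem}\label{thm:main}(Global tracking of every bounded maneuver)
Let $k_\beta>0$ and $\Lambda,\lambda,\mu>0$. The parameters of the controller can be chosen so that the following holds for every $\Lambda$-maneuver and every initial state with $z(0)\in Z$. The closed loop solution exists for all $t\ge0$, and its input is continuous. For each $D>0$ there is a constant $C_D$, independent of the maneuver and of the initial state, such that:

(i) if $d(0)\le D$, then
\begin{equation*}
d(t)+\norm{\theta(t)-\theta_d(t)}\le C_D\,d(0)^{1/2}e^{-\lambda t};
\end{equation*}

(ii) if $d_{\rm rot}(0)\le D$, then for all values of $p(0)$ and $v(0)$,
\begin{equation*}
d_{\rm rot}(t)+\norm{\theta(t)-\theta_d(t)}\le\mu+C_D\,d_{\rm rot}(0)e^{-\lambda t}.
\end{equation*}
\end{theorem}
\begin{proof}
A change of the unit of time preserves the form of the model and changes the norms by bounded factors. We may thus assume that $e^{-\lambda t}=2^{-t/2}$. The value of $C_D$ may grow from line to line.

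\emph{Step 1: the rotational error.} Since $|u_n|\le\delta_0$, Lemma~\ref{lem:impulse} and Proposition~\ref{prop:inner} define the solution on each window in turn, with a continuous input. The values of $j_c$ lie in a compact set that depends only on $\Lambda$. On $[n,n+1]$ they differ from the reference values $j_d$ by $O(|u_n|^{1/2})$.

Suppose $d_{\rm rot}(0)\le D$. We have $j_c(0)=j_d(0)$. If $\varphi\in[0,\pi]$ is the initial error angle, then
\begin{equation*}
\norm{\sigma(0)}=\tan\frac\varphi4\le2\sin\frac\varphi2=\norm{R(0)-R_d(0)}.
\end{equation*}
The vector $\xi(0)$ is a smooth function of $(\sigma,\omega,z,j_d)$ that vanishes when $(\sigma,\omega,z)=(0,\omega_d,z_d)$. Hence $\norm{\xi(t)}\le C_Dd_{\rm rot}(0)2^{-t}$.

The reference state and input are $\Gamma(0,j_d)$. We compare $\Gamma(\xi,j_c)$ with $\Gamma(0,j_c)$, and the latter with $\Gamma(0,j_d)$. This gives, on $[n,n+1]$,
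\begin{equation}\label{eq:rotbound}
d_{\rm rot}+\norm{\theta-\theta_d}\le C_Dd_{\rm rot}(0)2^{-t}+C_1|u_n|^{1/2},
\end{equation}
where $C_1$ is independent of $D$ and $\delta$. Choosing $\delta$ with $C_1\delta^{1/2}\le\mu$ proves (ii).

\emph{Step 2: the sampled translational error.} The first of these comparisons also gives, on $[n,n+1]$,
\begin{equation}\label{eq:acc}
\norm{\dot e_v-\alpha[w(u_n)]}\le\rho\,2^{-n},\qquad \rho\triangleq C_Dd_{\rm rot}(0).
\end{equation}
By \eqref{eq:impulse},
\begin{equation*}
\begin{gathered}
\big(e_p(n+1),e_v(n+1)\big)=(P_n,V_n)+u_n+\Delta_n,\\
|\Delta_n|\le|u_n|/16+\rho\,2^{-n}.
\end{gathered}
\end{equation*}
Substituting \eqref{eq:outer} gives
\begin{equation}\label{eq:recursion}
\begin{split}
V_{n+1}&=(V_n-\sat V_n)+\Delta_n^2,\\
P_{n+1}&=(P_n-\sat P_n)+(V_n-\sat V_n)+\Delta_n^1+\Delta_n^2.
\end{split}
\end{equation}
Let $X_n=|(P_n,V_n)|$, so that $|u_n|=\min\{X_n,\delta\}$. For all $n$,
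\begin{equation}\label{eq:crude}
X_{n+1}\le3X_n+2\rho\,2^{-n}.
\end{equation}

Now suppose $d(0)\le D$. There is $n_0$, depending only on $D$, such that $\rho2^{-n}\le\delta/16$ for $n\ge n_0$. For these $n$ we have $|\Delta_n|\le\delta/8$. By \eqref{eq:recursion}, $\norm{V_n}$ then decreases by at least $7\delta/8$ per step while it exceeds $\delta$, and afterwards remains at most $\delta$. From that point on, $\norm{P_n}$ decreases by at least $3\delta/4$ per step while it exceeds $\delta$, and afterwards remains at most $\delta$.

Since \eqref{eq:crude} bounds $X_n$ over any fixed number of steps, there is $n_1$, depending only on $D$, with $X_n\le\delta$ for all $n\ge n_1$. For such $n$ the saturations are inactive, and
\begin{equation}\label{eq:contract}
X_{n+1}\le X_n/8+2\rho\,2^{-n}.
\end{equation}
The numbers $x_n=2^nX_n$ thus satisfy $x_{n+1}\le6x_n+4\rho$ for $n<n_1$ and $x_{n+1}\le x_n/4+4\rho$ for $n\ge n_1$. Therefore
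\begin{equation}\label{eq:sampled}
X_n\le C_D\,d(0)\,2^{-n}\qquad\text{for all }n\ge0.
\end{equation}

\emph{Step 3: between the samples.} By \eqref{eq:impulse}, $\alpha[w(u_n)]=O(|u_n|^{1/2})$. Integrating \eqref{eq:acc} gives, on $[n,n+1]$,
\begin{equation*}
\norm{e_p}+\norm{e_v}=O\big(X_n+X_n^{1/2}+\rho\,2^{-n}\big).
\end{equation*}
Together with \eqref{eq:rotbound}, \eqref{eq:sampled} and $d(0)\le D^{1/2}d(0)^{1/2}$, this proves (i).
\end{proof}

Part (ii) has a consequence for actuator limits. Suppose the reference keeps a distance $2\mu$ from the limits on $z$ and $\theta$. If the initial rotational error is small, the closed loop respects these limits at all times, for arbitrary position and velocity errors. For a large rotational error the limits may be exceeded, but only during a transient whose length is bounded independently of the position and velocity.

The design tolerates an unknown external force of magnitude at most $\bar F\le m\delta/32$. Such a force adds $\bar F/m$ to the right side of \eqref{eq:acc}, and the same steps give $\limsup_{t\to\infty}d(t)=O(\bar F^{1/2})$. As in \cite{raj1}, no flap sensor is needed if $\dot\omega$ is available, since \eqref{eq:invert} recovers $z$ from $T$, $\omega$ and $\dot\omega$.

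The oscillation can be omitted when the linearization is good enough. Restrict $\mathcal I\alpha_1$ to perturbations of the form $\chi^2$ times an affine function. In any window where this map has a right inverse with norm below a fixed bound, that right inverse also satisfies \eqref{eq:impulse} for small $\delta_0$, by \eqref{eq:taylor}. For example, let $R_d$ and $T_d$ be constant, and put $\phi(T)=\Phi(T,0)$ and $\Sigma=\partial_M\Phi(T_d,0)$. Then
\begin{equation*}
mR_d^T\alpha_1=\tilde T\phi'(T_d)+\eta\times\phi(T_d)+\Sigma J\ddot\eta .
\end{equation*}
Since $\mathcal I\ddot\eta=0$, a right inverse exists exactly when $\phi(T_d)\cdot\phi'(T_d)\ne0$, as in normal hover.

This condition fails in the steady flight that is closest to free fall. There, no controller can improve on the square root in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}(Optimality of the exponent)
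Suppose $|Q(0)|<l_tk_\beta/h$. There is a bounded maneuver with the following property. Let $C,\lambda,s>0$, and suppose that from every sufficiently close initial state some input achieves $d(t)\le Cd(0)^se^{-\lambda t}$ for all $t\ge0$. Then $s\le1/2$.
\end{proposition}
\begin{proof}
We have $\norm{\phi(T)}\ge|T|$ and $\norm{\phi(0)}=|Q(0)|/l_t<k_\beta/h$. So $\norm\phi$ attains its minimum over $T>-k_\beta/h$ at some $T_d$, and $\phi(T_d)\cdot\phi'(T_d)=0$. Choose a unit vector $q\perp\phi'(T_d)$ such that $\phi(T_d)$ is a multiple of $q$. Consider the maneuver with this constant thrust and $R_d=I$, and put
\begin{equation*}
\Psi=q\cdot(me_v-\Sigma J\omega).
\end{equation*}
For $d\le1$ we have $J\dot\omega=M+O(d^2)$ and
\begin{equation*}
m\dot e_v=(R-I)\phi(T_d)+(T-T_d)\phi'(T_d)+\Sigma M+O(d^2).
\end{equation*}
Since $q\cdot(R-I)q=-\frac12\norm{(R-I)q}^2$, it follows that $\dot\Psi=O(d^2)$ for every input.

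Start with $e_v=\epsilon q$ and no other error. Then $d(0)=\epsilon$ and $\Psi(0)=m\epsilon$. For small $\epsilon$ the assumed estimate gives $d\le1$ and $\Psi(t)\to0$. Hence $m\epsilon\le\int_0^\infty|\dot\Psi|\,dt=O(\epsilon^{2s})$. Letting $\epsilon\to0$ gives $s\le1/2$.
\end{proof}

\section{Flight Envelope}

So far the reference has been a solution of the model. We now let position and attitude be prescribed independently. A \emph{pose command} is a smooth curve $(p_*,R_*)$ on $[0,\infty)$ such that $\omega_*$ is bounded and the required wrench
\begin{equation*}
W_*=(F_*,M_*)=\big(mR_*^T(\ddot p_*-ge_3),\ \mathcal M[R_*]\big)
\end{equation*}
is bounded together with its first three derivatives. The available wrenches form a four dimensional surface in $\mathbb R^6$, so most pose commands cannot be flown exactly. We say that a solution \emph{follows the command within $\epsilon$} if, for all $t\ge0$,
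\begin{equation*}
d_*\triangleq\norm{p-p_*}+\norm{v-\dot p_*}+\norm{R-R_*}+\norm{\omega-\omega_*}\le\epsilon .
\end{equation*}

The rotor limits are described by a nonempty, bounded, connected open set $U$ with closure $\bar U\subset Z$. Define the compact convex set
\begin{equation*}
\mathcal E=\conv W(\bar U).
\end{equation*}
We first show that $\mathcal E$ is the flight envelope, and then describe its dependence on the hub stiffness.

\subsection{Pose Tracking Within Rotor Limits}

We need periodic rotor motions with a prescribed mean wrench. The following is a form of the basic lemma of convex integration \cite{gromov}, for which we include a proof.

\begin{lemma}\label{lem:loops}(Rotor cycles with prescribed mean)
Let $\mathcal K\subset\intr\mathcal E$ be compact. There are an open set $\mathcal O\supset\mathcal K$ and a smooth map $\gamma:\mathcal O\times\mathbb R/\mathbb Z\to U$, with values in a compact subset of $U$, such that
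\begin{equation*}
\int_0^1W(\gamma(Y,\varphi))\,d\varphi=Y\qquad\text{for all }Y\in\mathcal O.
\end{equation*}
\end{lemma}
\begin{proof}
The convex set $\conv W(U)$ has closure $\mathcal E$, and hence the same interior. By compactness of $\mathcal K$, there are finitely many points of $U$ such that the interior $\mathcal O$ of the convex hull of their wrenches contains $\mathcal K$. Let $\gamma_0:\mathbb R/\mathbb Z\to U$ be a smooth loop through these points. For $Y\in\mathcal O$ consider
\begin{equation*}
q\mapsto\int_0^1\exp\big(q\cdot(W(\gamma_0(s))-Y)\big)\,ds,\qquad q\in\mathbb R^6.
\end{equation*}
For each $q\ne0$ the exponent is positive on some interval of $s$. So this function has positive definite Hessian and tends to infinity along every ray. It therefore has a unique minimizer $q(Y)$, which is smooth in $Y$ by the implicit function theorem.

Let $\pi_Y(s)$ be the probability density on $[0,1]$ proportional to $\exp(q(Y)\cdot W(\gamma_0(s)))$. The gradient vanishes at $q(Y)$, which means that $\int_0^1W(\gamma_0(s))\pi_Y(s)\,ds=Y$. We obtain $\gamma(Y,\cdot)$ by reparametrizing $\gamma_0$ with $\varphi=\int_0^s\pi_Y$.
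\end{proof}

\begin{theorem}\label{thm:env}(Flight envelope)
Let $(p_*,R_*)$ be a pose command.

(i) Suppose $W_*(t)$ stays in a compact subset of $\intr\mathcal E$. There is $C>0$ such that, for every small $\epsilon>0$, some bounded maneuver follows the command within $\epsilon$, with $z$ in a compact subset of $U$ and $\norm\theta\le C/\epsilon$.

(ii) Suppose that for every $\epsilon>0$ some solution with $z\in\bar U$ follows the command within $\epsilon$. Then $W_*(t)\in\mathcal E$ for all $t$.

(iii) Suppose $W_*(t_0)\notin W(\bar U)$ for some $t_0$. There is $c>0$ such that, for every small $\epsilon>0$, each solution with $z\in\bar U$ that follows the command within $\epsilon$ has $\sup\norm\theta\ge c/\epsilon$.
\end{theorem}
\begin{proof}
In this proof $e_p=p-p_*$ and $e_v=v-\dot p_*$.

(i) Choose $\rho>0$ and a compact set $\mathcal K\subset\intr\mathcal E$ containing all points within $\rho$ of the range of $W_*$. Take $\gamma$ from Lemma~\ref{lem:loops}, and write $Y=(Y_F,Y_M)$. The equations
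\begin{equation*}
J\,\partial_\varphi^2\Xi=M(\gamma)-Y_M,\qquad \partial_\varphi S=F(\gamma)-Y_F
\end{equation*}
have right sides of zero mean in $\varphi$. They thus have unique periodic solutions $\Xi(Y,\varphi)$ and $S(Y,\varphi)$ of zero mean, and these are smooth.

Let $\alpha(t)$ be a smooth correction with $\norm\alpha_{C^3}\le\rho/m$, to be chosen below. Put
\begin{equation*}
Y(t)=W_*(t)+(mR_*^T\alpha,\,0)\in\mathcal K,\qquad \gamma_\nu(t)=\gamma(Y(t),\nu t).
\end{equation*}
Let $T$ be the thrust component of $\gamma_\nu$, and let
\begin{equation*}
R=R_*e^{\hat\eta},\qquad \eta(t)=\nu^{-2}\,\Xi(Y(t),\nu t).
\end{equation*}
These histories determine $z$ and $\theta$. The following estimates hold for large $\nu$, uniformly in $t$ and $\alpha$.

We have $\eta=O(\nu^{-2})$, $\dot\eta=O(\nu^{-1})$, $\dddot\eta=O(\nu)$ and
\begin{equation*}
J\ddot\eta=M(\gamma_\nu)-M_*+O(1/\nu).
\end{equation*}
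So $R-R_*$ and $\omega-\omega_*$ are $O(1/\nu)$, and \eqref{eq:ripple} gives $\mathcal M[R]=M(\gamma_\nu)+O(1/\nu)$. By \eqref{eq:invert}, $z=\gamma_\nu+O(1/\nu)$, which lies in a fixed compact subset of $U$. Both $\dot T$ and the derivative of $\mathcal M[R]$ are $O(\nu)$, and hence $\theta=O(\nu)$.

The translational error satisfies
\begin{equation*}
\begin{split}
\dot e_v&=\alpha+\frac1mR_*\big(F(\gamma_\nu)-Y_F\big)+O(1/\nu)\\
&=\alpha+\frac1{m\nu}\frac{d}{dt}\big[R_*S(Y(t),\nu t)\big]+O(1/\nu).
\end{split}
\end{equation*}
Consequently there is $C_2$ such that
\begin{equation}\label{eq:drift}
\norm{\int_n^t(\dot e_v-\alpha)\,dt'}\le\frac{C_2}{\nu}\qquad\text{for }t\in[n,n+1].
\end{equation}
This estimate uses the bound on $\alpha$ only in that window.

We now choose $\alpha$ so that the error does not accumulate. Start with $e_p(0)=e_v(0)=0$. On $[n,n+1]$ let $\alpha$ be the shifted profile $\chi^2\ell_{u_n}$ from \eqref{eq:profile}, where
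\begin{equation*}
u_n=-\big(e_p(n)+e_v(n),\ e_v(n)\big).
\end{equation*}
Suppose $|u_n|\le2C_2/\nu$, which holds for $n=0$. For large $\nu$, independent of $n$, this gives $\norm\alpha_{C^3}\le\rho/m$ on the window. By \eqref{eq:profile} and \eqref{eq:drift}, both $e_p(n+1)$ and $e_v(n+1)$ then have norm at most $C_2/\nu$. So $|u_{n+1}|\le2C_2/\nu$, and the bound holds for all $n$. Using \eqref{eq:drift} once more, $d_*=O(1/\nu)$ on $[0,\infty)$. Taking $\nu$ to be a large multiple of $1/\epsilon$ proves (i).

(ii) Let a solution follow the command within $\epsilon\le1$. By \eqref{eq:fuselage},
\begin{equation*}
\begin{split}
M(z)-M_*&=\tfrac{d}{dt}\big[J(\omega-\omega_*)\big]+O(\epsilon),\\
F(z)-F_*&=\tfrac{d}{dt}\big[mR^Te_v\big]+O(\epsilon).
\end{split}
\end{equation*}
So there is $C_3$ such that, for $t\ge0$ and $0<s\le1$,
\begin{equation}\label{eq:balance}
\norm{\int_t^{t+s}\big(W(z)-W_*\big)\,dt'}\le C_3\epsilon .
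\end{equation}
The mean of $W(z)$ over $[t,t+s]$ lies in $\mathcal E$. Letting $\epsilon\to0$ shows that the mean of $W_*$ does too. Letting $s\to0$ gives $W_*(t)\in\mathcal E$.

(iii) Let $\Delta>0$ be the distance from $W_*(t_0)$ to $W(\bar U)$. We may assume that $\theta$ is bounded. By \eqref{eq:rotor}, $W(z)-W_*$ has a Lipschitz constant $L=O(1+\sup\norm\theta)$. At $t=t_0$, \eqref{eq:balance} gives $s\Delta-Ls^2/2\le C_3\epsilon$. The choice $s=2C_3\epsilon/\Delta$ yields $L\ge\Delta^2/(2C_3\epsilon)$, which proves the claim for small $\epsilon$.
\end{proof}

For a stiff hub, Theorem~\ref{thm:main} applies to the maneuver constructed in (i). The resulting feedback achieves $\limsup_{t\to\infty}d_*(t)\le\epsilon$ from every initial state with $z(0)\in Z$, and $z(t)\in U$ after a finite time.

\subsection{Role of the Hub Stiffness}

Part (i) of Theorem~\ref{thm:env} is useful only if $\mathcal E$ has interior points. This is decided by $k_\beta$.

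\begin{proposition}\label{prop:hull}(Dimension of the envelope)
If $k_\beta=0$, then $\mathcal E$ lies in the hyperplane $hF_x+M_y=0$. If $k_\beta>0$, then $W(U)\subset\intr\mathcal E$. In that case, moreover, every compact subset of the half space $\{F_z<k_\beta/h\}\subset\mathbb R^6$ lies in $\intr\mathcal E$ for a sufficiently large $U$.
\end{proposition}
\begin{proof}
By \eqref{eq:wrench}, $hF_x+M_y=k_\beta a$, which gives the first claim.

Let $k_\beta>0$ and take $(F,M)$ in the half space. Put $T=-F_z$ and choose $\rho>0$ with $K(T-\rho)>0$. For $y\perp e_3$, let $z_\pm$ be the rotor states with thrust $T\pm\rho$ and moment $M\pm y$. The midpoint of $W(z_+)$ and $W(z_-)$ has moment $M$. By \eqref{eq:key} its force is
\begin{equation*}
\bar\Phi+\tfrac12\big(\kappa(T+\rho)-\kappa(T-\rho)\big)\,e_3\times y,
\end{equation*}
where $\bar\Phi$ is the mean of $\Phi(T+\rho,M)$ and $\Phi(T-\rho,M)$. Since $F-\bar\Phi\perp e_3$ and $\kappa'>0$, exactly one $y$ makes this force equal to $F$.

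For fixed $\rho$, the states $z_\pm$ depend continuously on $(F,M)$. A compact set of wrenches in the half space therefore needs only a compact set of rotor states. Applying this to a compact neighborhood of the given set proves the last claim.

If $(F,M)=W(z)$ with $z\in U$, then $F-\bar\Phi=O(\rho^2)$ and $y=O(\rho)$. So $z_\pm\in U$ for a small $\rho$, and the same holds for all nearby wrenches. Thus $W(z)\in\intr\mathcal E$.
\end{proof}

The envelope has a closed form when $k_\beta>0$, $Q$ is affine, and $\bar U$ is given by
\begin{equation*}
T_-\le T\le T_+,\qquad \norm\beta\le\bar\beta,\qquad |f|\le\bar f,
\end{equation*}
where $\beta=(a,b)$. Treating $\Pi=T\beta$ as an independent variable makes \eqref{eq:wrench} an affine bijection from $(T,f,\Pi,\beta)$ to $(F,M)$. Its inverse is
\begin{equation*}
\begin{aligned}
T&=-F_z, & f&=(Q(T)-M_z)/l_t,\\
\Pi&=(-F_x,\,F_y-f), & k_\beta\beta&=(M_y,\,M_x-h_tf)-h\Pi .
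\end{aligned}
\end{equation*}
In these variables $\mathcal E$ is the set where $|f|\le\bar f$ and
\begin{equation}\label{eq:cones}
\begin{split}
\norm{\Pi-T_-\beta}&\le\bar\beta\,(T-T_-),\\
\norm{T_+\beta-\Pi}&\le\bar\beta\,(T_+-T).
\end{split}
\end{equation}
This is a vector form of McCormick's description of a bilinear term \cite{mccormick}. To verify it, note that the conditions are convex and hold on $W(\bar U)$. Conversely, a point that satisfies them with $T_-<T<T_+$ is a convex combination of the wrenches with tail force $f$, thrusts $T_+$ and $T_-$, and respective flap angles
\begin{equation*}
\frac{\Pi-T_-\beta}{T-T_-},\qquad \frac{T_+\beta-\Pi}{T_+-T}.
\end{equation*}
If $T=T_\pm$, the point is itself in $W(\bar U)$.

\section{Example}

We take $k_\beta=129.09$~N\,m/rad and $h=0.174$~m from \cite{raj1}. The hover stiffness of $137.7$~N\,m/rad listed there corresponds to a thrust of $49.5$~N, which we take as $mg$. For illustration we set $Q=0$, $T_\pm=\pm3mg$ and $\bar\beta=0.1$~rad.

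Consider the command to remain at a fixed point with a constant pitch angle $|\Theta|<\pi/2$. It requires $M_*=0$ and $F_*=mg(\sin\Theta,0,-\cos\Theta)$. This is an equilibrium of the model only for $\Theta=0$. Here $\beta=-h\Pi/k_\beta$, and \eqref{eq:cones} becomes
\begin{equation*}
\frac{K(T_\pm)}{k_\beta}\,|\sin\Theta|\le\bar\beta\,(3\mp\cos\Theta).
\end{equation*}
The two stiffness ratios are $1.20$ and $0.80$, and both inequalities are strict for $|\Theta|\le9.6^\circ$. The model can therefore hold any such pitch angle with arbitrarily small motion of the fuselage, while the disc tilts by at most $0.1$~rad, or about $5.7^\circ$. With $k_\beta=0$ this is impossible for every $\Theta\ne0$, whatever the rotor limits.

\section{Conclusion}

A stiff hub lets thrust and flap combine to produce the two force components that a helicopter cannot command directly. For the rotor-fuselage model this yields global tracking of every bounded maneuver, with side forces retained and thrust reversals allowed, and it identifies the flight envelope with a convex hull. To our knowledge, neither result was previously available for this model.

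These are statements about the model, and they have not been tested in simulation or in flight. The constants have not been optimized. The first order flap equations are accurate only at frequencies well below the rotor speed. Together with the blade pitch requirement in Theorem~\ref{thm:env}(iii), this limits the accuracy that a real helicopter can obtain by oscillation.

\end{document}
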